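\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\smz}{\!\setminus\!\{0\}}
\newcommand{\dir}{^{\rm dir}}
\newcommand{\poi}{^{\rm poi}}
\newcommand{\lin}{^{\rm lin}}

\title{Minimal generators of convex cones and linear vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"ohne showed that a solution of a linear vector optimization problem can be read off from the extreme directions and the lineality space of a projected polyhedral cone $K$. We give a short proof of this theorem. Minimality is tested in $K$ itself, where points and directions need not be distinguished, and neither the faces nor the recession cone of the upper image are used. The proof also identifies the exact condition which the preimages of the lineality directions have to satisfy. The same approach shortens the proof of a later variant due to L\"ohne and Wei{\ss}ing.
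\end{abstract}

\section{Problem formulation and earlier work}

Matrices $G \in \R^{k \times n}$ and $H\in \R^{k \times p}$ define the cone projection problem
\begin{equation}\label{P}
  \tag{P} \text{compute } K=\{y \in \R^p :\; \exists x \in \R^n:\; G x + H y \geq 0\}.
\end{equation}
We call $(x,y)$ a {\em feasible pair} if $Gx+Hy \geq 0$, and we write $L := K \cap -K$ for the lineality space of $K$. A {\em solution} to \eqref{P} consists of two finite sets $X\dir$, $X\lin$ of feasible pairs, such that the $y$-parts of $X\dir$ are the extreme directions of $K \cap L^\bot$ (one for each extreme ray) and the $y$-parts of $X\lin$ form a basis of $L$.

The main result of L\"ohne's paper \cite[Theorem 2.7]{Loehne14} converts a solution to \eqref{P}, for suitable $G$ and $H$, into a solution of a given linear vector optimization problem. In that paper, $L$ is described by the equation $Gx+Hy=0$. For the theorem to be valid, this has to be understood as the requirement
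\begin{equation}\label{eq_lin}
  Gx+Hy=0 \quad\text{for all } (x,y) \in X\lin .
\end{equation}
We do not presuppose \eqref{eq_lin}. We prove that one of the assertions of the theorem is equivalent to \eqref{eq_lin} and that all the others hold without it.

The proof in \cite{Loehne14} identifies $K$ with the closed cone over the upper image $\P$, sets up a correspondence between the faces of $K$ and those of $\P$, and then verifies minimality separately for points, directions and lineality directions. L\"ohne and Wei{\ss}ing \cite[Proposition 4, Theorems 5 and 7]{LoeWei16} prove variants which start from generators of $\P$, again with separate arguments for points and directions. Wei{\ss}ing \cite{Weissing20} treats lineality spaces and pre-orders. (We know that article only from its abstract and from \cite{Loehne23}, so our comparison of proofs refers to \cite{Loehne14,LoeWei16}.) An easier proof of the resulting criterion for the existence of solutions is given in \cite[Corollary 3.4]{Loehne23}. It produces minimizers by auxiliary linear programs and does not concern the vectors supplied by a solution to \eqref{P}.

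Our proof stays in the cone $K$ until its last step. This has the following effects:
\begin{itemize}
  \item One argument of a few lines (Proposition \ref{p_cone}) settles minimality. It covers points and directions at once, whether or not $\P$ has a vertex.
  \item The description of $K$ as a closure and the face correspondence \cite[Propositions 2.1 and 2.6]{Loehne14} are not needed, and nothing takes their place.
  \item Attainment of the infimum is obtained by intersecting one identity for $K$ with a hyperplane.
\end{itemize}
The ingredients are known. The cone $K$ is taken from \cite{Loehne14}, and homogeneous coordinates were used earlier in this field by Burton and Ozlen \cite{BurOzl10}. Decomposing a vector modulo the lineality space and then invoking extremality is how recession directions of $\P$ are handled in \cite{Loehne14} and \cite[Proposition 4]{LoeWei16}; see also \cite{LoeWei17} for upper images with vertices. Our observation is that this step, carried out in $K$, makes the other steps unnecessary.

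All convex cones in this note contain $0$. The convex, convex conic and linear hulls of $B$ are written $\conv B$, $\cone B$ and $\Span B$, with $\cone\emptyset=\Span\emptyset=\{0\}$, and $P[B]$ is the image of $B$ under a matrix $P$. A nonzero element $y$ of a convex cone $Q$ is an {\em extreme direction} if $y=u+v$ with $u,v\in Q$ forces $u,v \in \cone\{y\}$. Given a convex cone $D$, an element $y \in B$ is {\em $D$-minimal} in $B$ if $y-d \in B$ and $d \in D$ imply $d=0$.

The main proof relies on two textbook facts. A linear image of a polyhedron is a polyhedron \cite[Theorem 19.3]{Rockafellar70}, and a closed convex cone without lines is generated by its extreme directions \cite[Corollary 18.5.2]{Rockafellar70}. Since $K=(K\cap L^\bot)+L$, they show that every solution to \eqref{P} satisfies
\begin{equation}\label{eq_gen}
  K=\cone\{y:\;(x,y)\in X\dir\}+\Span\{y:\;(x,y)\in X\lin\}.
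\end{equation}

\section{From cone projection to linear vector optimization}

Fix $A \in \R^{m\times n}$, $b \in \R^m$, $P \in \R^{q \times n}$ and a pointed cone $C=\{z \in \R^q:\; Z^T z \geq 0\}$, where $Z \in \R^{q\times r}$. We study the problem
\begin{equation}\label{VLP}
  \tag{VLP} \text{min}_C\, Px \;\text{ s.t. } A x \geq b.
\end{equation}
For $t \geq 0$, put $S_t:=\{x \in \R^n:\; Ax \geq tb\}$. The feasible set is $S:=S_1$, and $\P:=P[S]+C$ is the {\em upper image}. If $S \neq \emptyset$, its recession cone is $S_0$ and its lineality space is $L(S):=\{x:\; Ax=0\}$.

We use the solution concept of \cite{Loehne14}, which goes back to \cite{Loehne11}. A point $x \in S_1$ or a direction $x \in S_0\smz$ is a {\em minimizer} if
\begin{equation}\label{eq_min}
  Px \notin P[S_t]+C\smz,
\end{equation}
with $t=1$ for points and $t=0$ for directions. A {\em solution} to \eqref{VLP} is a triple $(S\poi,S\dir,S\lin)$ of finite sets with the following properties:
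\begin{enumerate}[(S1)]
  \item $S\poi$ is a nonempty set of minimizing points, and $S\dir$, $S\lin$ are sets of minimizing directions;
  \item $\P=\conv P[S\poi]+\cone P[S\dir]+\Span P[S\lin]+C$;
  \item $S\lin \subseteq L(S)$.
\end{enumerate}

As in \cite{Loehne14}, the data of \eqref{P} are
\begin{equation}\label{eq_gh}
  G=\begin{pmatrix} A \\ -Z^T P \\ 0\end{pmatrix}, \qquad
  H=\begin{pmatrix} 0 & -b \\ Z^T & 0 \\ 0 & 1 \end{pmatrix}.
\end{equation}
Write $y=(z,t) \in \R^q\times\R$. The pair $(x,y)$ is feasible if and only if $t \geq 0$, $x \in S_t$ and $z-Px \in C$. Hence
\begin{equation}\label{eq_k}
  K=\{(z,t):\; t \geq 0,\; z \in P[S_t]+C\}.
\end{equation}
As $0 \in S_0$, the cone $\bar C:=C\times\{0\}$ is contained in $K$. The first proposition applies to any two nested convex cones.

\begin{proposition}\label{p_cone}
Let $D \subseteq K \subseteq \R^p$ be convex cones and let $L=K\cap -K$.
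\begin{enumerate}[(i)]
  \item If $L \cap D \neq \{0\}$, then $K$ has no $D$-minimal element.
  \item If $L \cap D = \{0\}$, then every $y \in L$ is $D$-minimal in $K$, and so is every extreme direction $y$ of $K \cap L^\bot$ with $y \notin D+L$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We have $y-d \in K$ for all $y \in K$ and $d \in L\cap D$.

(ii) Let $y=u+d$ with $u \in K$ and $d \in D$. It suffices to show $d \in L$. For $y \in L$, this follows from $-d=u-y \in K$. In the other case, let $\pi$ be the orthogonal projection onto $L^\bot$. It maps $K$ into $K \cap L^\bot$, because $K+L=K$. Since $y=\pi u+\pi d$ is extreme, $\pi d=\lambda y$ for some $\lambda \geq 0$, and so $d-\lambda y \in L$. Now $y \notin D+L$ forces $\lambda=0$.
\end{proof}

The second proposition translates minimality in $K$ into minimality for \eqref{VLP}.

\begin{proposition}\label{p_pair}
Let $(x,y)$ be a feasible pair for the data \eqref{eq_gh}, with $y=(z,t)$. Then $y$ is $\bar C$-minimal in $K$ if and only if $z=Px$ and \eqref{eq_min} holds.
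\end{proposition}
\begin{proof}
Since $C$ is pointed, $C+(C\smz)=C\smz$. So, by \eqref{eq_k}, $y$ is $\bar C$-minimal in $K$ if and only if $z \notin P[S_t]+C\smz$. This condition forces $z=Px$, because $x \in S_t$ and $z-Px \in C$.
\end{proof}

We can now prove L\"ohne's theorem.

\begin{theorem}[cf.\ {\cite[Theorem 2.7]{Loehne14}}]\label{th_sol}
Suppose that $S \neq \emptyset$, and let $(X\dir,X\lin)$ be a solution to \eqref{P} for the data \eqref{eq_gh}. Put $L_\P:=\Span\{z:\;(x,(z,t)) \in X\lin\}$ and
\begin{align*}
  S\poi &:= \{x/t :\; (x,(z,t)) \in X\dir,\; t>0\},\\
  S\dir &:= \{x :\; (x,(z,0)) \in X\dir,\; z \notin C+L_\P\},\\
  S\lin &:= \{x :\; (x,y) \in X\lin\}.
\end{align*}
If
\begin{equation}\label{eq_ex}
  L_\P \cap C=\{0\},
\end{equation}
then {\rm (S1)} and {\rm (S2)} hold, and {\rm (S3)} is equivalent to \eqref{eq_lin}. Thus $(S\poi,S\dir,S\lin)$ is a solution to \eqref{VLP} precisely when the pairs in $X\lin$ satisfy $Gx+Hy=0$. If \eqref{eq_ex} fails, then \eqref{VLP} has no minimizer, and therefore no solution.
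\end{theorem}
\begin{proof}
Since $t \geq 0$ on $K$, we have $L=L_\P\times\{0\}$, so \eqref{eq_ex} says that $L \cap \bar C=\{0\}$. By Proposition \ref{p_pair}, any minimizer $x$ yields a $\bar C$-minimal element $(Px,t)$ of $K$. The last assertion thus follows from Proposition \ref{p_cone}(i).

Assume \eqref{eq_ex}. Scale the pairs with $t>0$ so that $t=1$, which does not change the three sets. The pairs not used in these sets are exactly the $(x,y) \in X\dir$ with $y \in \bar C+L$. By Propositions \ref{p_cone}(ii) and \ref{p_pair}, every other pair satisfies $y=(Px,t)$ and \eqref{eq_min}. If $t=0$, then $y \neq 0$ gives $x \neq 0$. So the three sets consist of minimizers.

Now add $\bar C$ to both sides of \eqref{eq_gen}. The left side does not change, and on the right side $\bar C+L$ absorbs the unused generators. Therefore
\[
  K=\cone\big(P[S\poi]\times\{1\}\big)+\big(\cone P[S\dir]+\Span P[S\lin]+C\big)\times\{0\}.
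\]
By \eqref{eq_k}, the elements of $K$ with $t=1$ form the nonempty set $\P\times\{1\}$. Comparison with the right side gives $S\poi \neq \emptyset$, which completes (S1), and it gives (S2).

Finally, a pair in $X\lin$ has $y=(Px,0)$ and hence $Gx+Hy=(Ax,0,0)$. So (S3) is equivalent to \eqref{eq_lin}.
\end{proof}

\section{Consequences for upper images containing lines}

Condition \eqref{eq_lin} is void if $L=\{0\}$. In general it does not follow from feasibility, and it may be impossible to satisfy.

\begin{ex}
Let $n=q=2$, $Z=I$, $b=0$ and $Px=(x_1-x_2,\,x_2-x_1)$. Take either $A=(1\;\;0)$ or $A=I$. In both cases $P[S_t]=\Span\{(1,-1)\}$ for all $t \geq 0$, so $K=\{y \in \R^3:\; y_1+y_2 \geq 0,\; y_3 \geq 0\}$. A solution to \eqref{P} is
\[
  X\dir=\big\{(0,(0,0,1)),\;(0,(1,1,0))\big\},\qquad X\lin=\big\{((1,0),(1,-1,0))\big\}.
\]
Condition \eqref{eq_ex} holds, but $(1,0) \notin L(S)$, so (S3) fails.

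For $A=(1\;\;0)$, we can achieve \eqref{eq_lin} by replacing the preimage $(1,0)$ with $(0,-1)$. Here $L$ equals $\{y:\;\exists x:\; Gx+Hy=0\}$, so this equality of sets cannot replace \eqref{eq_lin}. For $A=I$, we have $L(S)=\{0\}$, and no choice of preimage achieves \eqref{eq_lin}.
\end{ex}

Even then, the same propositions provide a solution to \eqref{VLP}. One only needs a second preimage for each lineality direction.

\begin{corollary}\label{c_lin}
In the setting of Theorem \ref{th_sol}, assume \eqref{eq_ex}. For each $(x,y) \in X\lin$ choose $x'$ such that $(x',-y)$ is feasible, and let $S'$ be the set of these vectors. Then $(S\poi,\,S\dir \cup S\lin \cup S',\,\emptyset)$ is a solution to \eqref{VLP}.
\end{corollary}
\begin{proof}
The vector $x'$ exists because $-y \in L \subseteq K$. By Propositions \ref{p_cone}(ii) and \ref{p_pair}, we have $Px'=-Px \neq 0$, and $x'$ is a minimizing direction. Hence $\cone P[S\lin \cup S']=\Span P[S\lin]$. So (S1) and (S2) carry over from Theorem \ref{th_sol}, and (S3) is void.
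\end{proof}

As $K$ is polyhedral, \eqref{P} always has a solution. We thus recover the criterion \cite[Corollary 6]{LoeWei16} that a feasible problem \eqref{VLP} has a solution if and only if \eqref{eq_ex} holds.

\section{Alternative proof of a theorem of L\"ohne and Wei{\ss}ing}

The variant \cite[Theorem 5]{LoeWei16} starts from an arbitrary finite system of generators and discards the non-minimal ones. It is not needed for Theorem \ref{th_sol}, but it also has a short proof in $K$. The case distinction on $\lambda$ below is borrowed from the proof of \cite[Theorem 7]{LoeWei16}. We apply it once, to a system which is irredundant modulo the ordering cone.

\begin{proposition}\label{p_red}
Let $K=\cone Y$ for a finite set $Y \subseteq \R^p$, let $L = K \cap -K$, and let $D \subseteq K$ be a convex cone with $L \cap D=\{0\}$. Then $K=\cone Y_{\min}+D$, where $Y_{\min}$ consists of the elements of $Y$ that are $D$-minimal in $K$.
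\end{proposition}
\begin{proof}
Choose an inclusion-minimal set $Y' \subseteq Y$ with $K=\cone Y'+D$. It suffices to show $Y' \subseteq Y_{\min}$. Let $y \in Y'$. By the choice of $Y'$, the cone $Q:=\cone(Y'\setminus\{y\})+D$ does not contain $y$. Suppose that $d \in D$ and $y-d \in K$, say $y-d=\lambda y+u$ with $\lambda \geq 0$ and $u \in Q$. If $\lambda<1$, then $y=(u+d)/(1-\lambda) \in Q$, which is excluded. Hence $-d=(\lambda-1)y+u \in K$, and so $d \in L\cap D=\{0\}$.
\end{proof}

\begin{corollary}\label{c_red}
For the data \eqref{eq_gh}, assume $S \neq \emptyset$ and $L \cap \bar C=\{0\}$. Let $X$ be a finite set of feasible pairs whose $y$-parts are nonzero, have last component $0$ or $1$, and generate $K$. For $t \in \{0,1\}$, put
\[
  M_t:=\{x:\;(x,y) \in X,\; y_{q+1}=t,\; y \text{ is $\bar C$-minimal in } K\}.
\]
Then $(M_1,M_0,\emptyset)$ is a solution to \eqref{VLP}.
\end{corollary}
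\begin{proof}
By Proposition \ref{p_pair}, each selected pair has $y=(Px,t) \neq 0$, and $x$ is a minimizer. Proposition \ref{p_red} gives $K=\cone(P[M_1]\times\{1\})+(\cone P[M_0]+C)\times\{0\}$. Taking the elements with $t=1$, we obtain $M_1 \neq \emptyset$ and (S2).
\end{proof}

In \cite{LoeWei16} the input is a finite representation $\P=\conv V+\cone R$ with $0 \notin R$, together with preimages. Corollary \ref{c_red} applies to it. Indeed, $K$ and $\cone\big((V\times\{1\})\cup(R\times\{0\})\big)$ are closed convex cones in the halfspace $t \geq 0$ with the same nonempty section at $t=1$. Each is the closure of its part in $t>0$, so they coincide. Their section at $t=0$ is $\cone R$, the recession cone of $\P$. Thus $M_1$ and $M_0$ are selected by $C$-minimality in $\P$ and in its recession cone, respectively, which is the rule of \cite[Theorem 5]{LoeWei16}.

\end{document}
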